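\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{A chain rule proof of the coherent likelihood parametrization
for a causal effect with missing confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder is only partly observed, the models that adjust for
confounding can contradict those that account for missingness. Evans, Fulcher
and Tchetgen Tchetgen (2020) avoid this by writing the joint density of the
outcome and the missing confounder in terms of four variation independent
components. We prove their theorem in a few lines from the definition of an
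odds ratio. Their formula is the chain rule, its normalizing constant is the
reciprocal of a single density value, and variation independence follows by
writing down the inverse map. No auxiliary lemma or factorization theorem is
used. We also prove double robustness and local efficiency of the associated
estimator, and show by two examples where those claims must be qualified.
\end{abstract}

\section{Introduction}

Observational studies often record an important confounder for only some of
their subjects. Augmented inverse probability weighting can handle both the
confounding and the missing values (Robins et al., 1994; van der Laan and
Robins, 2003), and Williamson et al.\ (2012) used it to build an estimator from
four working models. Several of these models describe the same associations, so
there may be no distribution under which all four hold.

Odds ratio functions are a standard way of separating such overlapping models.
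Chen (2004) modeled incomplete covariates by a product of conditional
densities, each written as a baseline density times an odds ratio, normalized
in one variable. Chen (2007) gave a symmetric factorization of a joint density
into an odds ratio and two baseline densities, which Shpitser (2023) extended
to graphical models. Levis et al.\ (2025) treat missing confounders through a
different factorization, in which the incomplete variables come last.

Evans et al.\ (2020) obtained a variation independent parametrization in which
the overlap between the four models is visible. This is their Result 1, also
called Theorem 1. Their proof, the only one we know, starts from an integral
lemma relating marginal and conditional odds. It uses the lemma to rewrite the
odds of the confounder given the outcome, and substitutes the answer into
Chen's symmetric factorization. Variation independence is then drawn from Chen
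(2007).

In this paper we show that none of these steps is needed. The parametrization
is the product of two conditional densities in the one-sided form of Chen
(2004), a form that Evans et al.\ themselves use for the propensity score. That
form is not ours, although we derive what we need of it. Our contribution is to
recognize it in their formula and to evaluate the double integral that conceals
it. This proves the whole theorem, including variation independence. For
completeness we also treat the inferential consequences, their Results 2 and 3.
The proof of Result 1 uses only the definitions in Section 3 and can be read on
its own. All proofs are in the supplementary materials.

\section{Preliminaries}

\subsection{Full Data Setting}

Consider a treatment $A\in\{0,1\}$, covariates $W$, an outcome $Y$ and
integrable potential outcomes $Y_0,Y_1$. The effect of treatment on the treated
is $E[Y_1\mid A=1]-\Psi$, where $\Psi=E[Y_0\mid A=1]$. Only $\Psi$ requires
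adjustment.

\begin{assumption} $Y=Y_A$ almost surely. \end{assumption}
\begin{assumption} $A\perp Y_0\mid W$. \end{assumption}
\begin{assumption} $\pr(A=1)>0$, and $p=\pr(A=1\mid W)<1$ almost surely.
\end{assumption}

Write $\rho=p/(1-p)$ for the treatment odds, $m$ for the density of $Y$ given
$(A,W)$, and $b=E[Y\mid A=0,W]$. The assumptions give $E[Y_0\mid A=1,W]=b$, so
$\Psi=E[b\mid A=1]$.

\subsection{Missing Data Setting}

Let $W=(L,C)$. We always observe $O=(Y,A,C)$ and an indicator $R$, and we
observe $L$ when $R=1$. Subjects are independent and identically distributed.

\begin{assumption} $\pi=\pr(R=1\mid L,O)>0$ almost surely. \end{assumption}
\begin{assumption} $L\perp R\mid O$, so that $\pi$ is a function of $O$.
\end{assumption}

Let $t$ be the density of $L$ given $O$, and let $\mu$ denote the relevant
dominating measure. Given working functions $\pi^*,p^*,m^*,t^*$, with
corresponding $\rho^*$ and $b^*$, put
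\[
D=(1-A)\rho^*(Y-b^*)+Ab^*,\qquad
\bar D=\int D\,t^*(l\mid O)\,d\mu(l),\qquad
Z=\bar D+\frac{R}{\pi^*}(D-\bar D).
\]
The estimating function of Evans et al.\ (2020) is $(Z-A\Psi)/\pr(A=1)$. When
all working functions are correct we call it $\iota_{Miss}$, and we write
$\iota_{Full}=(D-A\Psi)/\pr(A=1)$.

If $D$ and $\bar D$ are integrable and $\pi^*$ is bounded away from zero, then
\begin{equation}\label{bias}
E[Z-A\Psi]
=E\Big[\Big(\frac{\pi}{\pi^*}-1\Big)\big(E[D\mid O]-\bar D\big)\Big]
+E\big[(1-A)(\rho^*-\rho)(b-b^*)\big].
\end{equation}
Product formulas of this kind are standard for augmented estimators (van der
Laan and Robins, 2003). The first term vanishes if $\pi^*$ or $t^*$ is correct,
and the second if $p^*$ or $m^*$ is correct.

\section{Reparametrization}

Everything in this section is conditional on $C$, which we drop from the
notation. Fix reference values $(a_0,l_0,y_0)$. The cross ratio of a function
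$u(x,z)$ is $u(x,z)u(x_0,z_0)/\{u(x_0,z)u(x,z_0)\}$. A positive factor
depending on $x$ alone or on $z$ alone cancels from it. The odds ratio of two
variables is therefore the cross ratio of their joint density or of either
conditional density.

The four components of $f(l,y\mid a)$ are two baseline densities and two odds
ratios:
\begin{align}
j(l)&=f(l\mid a_0), &
\chi(a,l)&=\frac{f(l\mid a)\,f(l_0\mid a_0)}{f(l_0\mid a)\,f(l\mid a_0)},
\label{defL}\\
r(y\mid a)&=f(y\mid l_0,a), &
w(l,y\mid a)&=\frac{f(y\mid l,a)\,f(y_0\mid l_0,a)}
{f(y_0\mid l,a)\,f(y\mid l_0,a)}.
\label{defY}
\end{align}
For these to be defined, we work with fixed versions of $f(l\mid a)$ and
$f(y\mid l,a)$ for which the denominators are positive. Zeros elsewhere are
allowed. Put
\[
M(a)=\int\chi(a,l)\,j(l)\,d\mu(l),\qquad
N(l,a)=\int w(l,y\mid a)\,r(y\mid a)\,d\mu(y).
\]

Call an arbitrary quadruple $(j,\chi,r,w)$ \emph{admissible} if
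\begin{itemize}
\item $j$ and $r(\cdot\mid a)$ are positive densities;
\item $\chi,w\ge0$ and
$\chi(a_0,l)=\chi(a,l_0)=w(l_0,y\mid a)=w(l,y_0\mid a)=1$;
\item $M$ and $N$ are finite and nonzero.
\end{itemize}
The first two conditions concern each component separately. The third is the
usual proviso that normalizing constants exist, which also accompanies
variation independence in Chen (2007) and Evans et al.\ (2020). It is automatic
for positive bounded odds ratios, and part (b) below shows that it is
necessary.

\begin{result}[Evans et al., 2020]\label{r1}
(a) The density of $(L,Y)$ given $A$ satisfies
\begin{equation}\label{main}
f(l,y\mid a)=\frac{w(l,y\mid a)\,r(y\mid a)}{K(a)}\,
\frac{j(l)\,\chi(a,l)}{j(l_0)\,N(l,a)},
\end{equation}
where
\[
K(a)=\iint w(l,y\mid a)\,r(y\mid a)\,
\frac{f(l\mid y_0,a)}{f(l_0\mid y_0,a)}\,d\mu(l,y).
\]
(b) The components are variation independent: the map $f\mapsto(j,\chi,r,w)$ is
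a bijection onto the admissible quadruples.
\end{result}

The proof shows that $K(a)=1/f(l_0\mid a)=M(a)/j(l_0)$. Thus \eqref{main} reads
\[
f(l,y\mid a)=\frac{\chi\,j}{M}\cdot\frac{w\,r}{N},
\]
and the two factors are $f(l\mid a)$ and $f(y\mid l,a)$.

Now take $a_0=0$ and let $h=\pr(A=1\mid L=l_0)\in(0,1)$. Computing $\chi$ from
$f(a\mid l)$ gives
\begin{equation}\label{ps}
\rho=\chi(1,L)\,\frac{h}{1-h}.
\end{equation}
So $\chi$ enters both $f$ and the propensity score.

\section{Doubly Robust Inference}

We restore the dependence on $C$ and take working models $j(\alpha)$,
$w(\omega)$, $\chi(\beta)$, $r(\theta)$, $\pi(\eta)$ and $h(\kappa)$. Write
$\beta'$ for the copy of $\beta$ used in \eqref{ps}. Then
$\xi_1=(\eta,\kappa,\beta')$ determines $(\pi^*,p^*)$, and
$\xi_2=(\alpha,\omega,\beta,\theta)$ determines a density $f^*$ by
Result~\ref{r1}, and hence $(m^*,t^*)$. Let $\Xi=(\xi_1,\xi_2)$.

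Estimate $\xi_2$ by maximizing the observed data likelihood given $(A,C)$,
$\eta$ by maximizing the likelihood of $R$ given $O$, and $\kappa$ from the
complete cases with weights $1/\pi(\hat\eta)$. Evans et al.\ take
$\hat\beta'=\hat\beta$. We allow this or any other choice. With $\Pn$ denoting
the sample mean, the estimating equation has the solution
\[
\hat\Psi=\Pn Z(\hat\Xi)\big/\Pn A .
\]
Evans et al.\ leave the standard regularity conditions unstated. We use the
following.

\begin{assumption}\label{reg}
(a) For some $\Xi^*$, $\hat\Xi-\Xi^*=\Pn U+o_p(n^{-1/2})$, where $U$ has mean
zero and finite variance. The limit of each likelihood fit maximizes its
expected objective.
(b) Near $\Xi^*$, $D$ and $\bar D$ are integrable, $\pi^*$ is bounded away from
zero, and $Z(\Xi)$ has a continuous derivative dominated by an integrable
function.
(c) $Z(\Xi^*)$ and $\iota_{Full}$ have finite variance, and $\pi$ is bounded
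away from zero.
\end{assumption}

Let $\mathcal M_1$ consist of the laws for which the models for $\pi$ and $h$
hold, and $\mathcal M_2$ of those for which the models for $j$, $w$ and $r$
hold. All other components are unrestricted.

\begin{result}\label{r2}
Under Assumptions 1--6, $\hat\Psi$ is consistent and asymptotically normal if
the model $\chi(\beta)$ is correct and either
\begin{enumerate}
\item[(i)] $\pi(\hat\eta)$, $h(\hat\kappa)$ and $\chi(\hat\beta')$ are
consistent, or
\item[(ii)] $j(\hat\alpha)$, $w(\hat\omega)$ and $r(\hat\theta)$ are
consistent.
\end{enumerate}
If both hold, the asymptotic variance is $E[\iota_{Miss}^2]$. This is the
efficiency bound for $\mathcal M_1\cup\mathcal M_2$ and for the nonparametric
model.
\end{result}

The original statement does not list consistency of $\chi(\hat\beta')$ in (i).
It has to be understood as part of the correct specification of $\chi$, since
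Section 5 shows that the conclusion fails without it. It follows from the other
hypotheses if $\beta'$ is fitted together with $\kappa$ by weighted likelihood.

The same argument covers models specified directly for $\pi$, $p$, $m$ and $t$.

\begin{result}\label{r3}
Let $\xi_1$ index any models for $(\pi,p)$ and $\xi_2$ any models for $(m,t)$.
Under Assumptions 1--6, $\hat\Psi$ is consistent and asymptotically normal if
either pair is estimated consistently. If both are, $\hat\Psi$ attains the
nonparametric efficiency bound.
\end{result}

Evans et al.\ also claim efficiency for the union model in this last setting.
There, however, both members of the union can restrict $\chi$, and the next
section shows that the bound may then be smaller.

\section{Examples}

Let $C$ be empty and let all reference values be $0$. Take independent
$L,\epsilon\sim\mathcal N(0,1)$ and $A,R\sim\text{Bernoulli}(1/2)$, and put
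$Y=L+\epsilon$. Then $\chi=1$, $\rho=1$, $b=L$ and $\Psi=0$. Both examples use
the correct models $\pi(\eta)=\expit\eta$ and $h(\kappa)=\expit\kappa$, where
$\expit x=1/(1+e^{-x})$.

First, a correct model for $\chi$ need not be estimated consistently. Use the
correct model $\chi(\beta)=e^{\beta al}$ with the working choices
$j=\mathcal N(-1,1)$, $w=1$ and $r(\theta)=\mathcal N(\theta,1)$. The working
law of $L$ among the treated is $\mathcal N(\beta-1,1)$, and incomplete cases
carry no information on $\beta$. Hence $\hat\beta\to1$ and $\hat\theta\to0$.
With $\hat\beta'=\hat\beta$, the weighted likelihood estimate of $\kappa$ tends
to the root of $E[A-\expit(\kappa+L)]=0$, which is $0$ by symmetry. Thus $\pi$
and $h$ are estimated consistently. Yet $\rho^*=e^L$ and $b^*=0$, so
\eqref{bias} gives
\[
\hat\Psi\to E[(e^L-1)L]=e^{1/2}\ne\Psi .
\]

Second, imposing the model for $\chi$ on both members of the union can lower the
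bound. Use the correct models $\chi=1$, $j(\alpha)=\mathcal N(\alpha,1)$,
$w(\omega)=e^{\omega ly}$ and $r(\theta)=\mathcal N(\theta,1)$, or the models
for $p,m,t$ that they imply. Here $\iota_{Full}=2\{(1-A)(Y-L)+AL\}$ and
$\var(L\mid O)=1/2$. The asymptotic variance of $\hat\Psi$ is
\[
E[\iota_{Miss}^2]=E[\iota_{Full}^2]
+E\big[(\pi^{-1}-1)\var(\iota_{Full}\mid O)\big]=4+2=6 .
\]
But $\chi=1$ means $A\perp L$, and then $\Psi=E[Y\mid A=0]$. The mean outcome
of the untreated is therefore a regular estimator throughout the restricted
model, and its asymptotic variance is $4$. This is an instance of the known
fact that restrictions on the propensity score are informative about effects on
the treated (Hahn, 1998; Shu and Tan, 2018).

\section{Discussion}

The components in Result~\ref{r1} come in two pairs. The pair $(j,\chi)$
describes $L$ given $(A,C)$, and the pair $(r,w)$ describes $Y$ given
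$(L,A,C)$. The symmetric factorization introduces the further density
$f(l\mid y_0,a)$, which belongs to neither pair, and most of the original proof
is spent eliminating it. Factoring in the order $L$, then $Y$, avoids that
work. The argument places no restriction on the dimension or type of $A$, $L$
or $Y$. Further variables can be appended one conditional density at a time, as
in Chen (2004).

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Chen, H. Y. (2004). Nonparametric and semiparametric models for missing
covariates in parametric regression. \emph{Journal of the American Statistical
Association} 99, 1176--1189.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring
association. \emph{Biometrics} 63, 413--421.

Evans, K., Fulcher, I. and Tchetgen Tchetgen, E. J. (2020). A coherent
likelihood parametrization for doubly robust estimation of a causal effect with
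missing confounders. arXiv:2007.10393.

Hahn, J. (1998). On the role of the propensity score in efficient
semiparametric estimation of average treatment effects. \emph{Econometrica} 66,
315--331.

Levis, A. W., Mukherjee, R., Wang, R. and Haneuse, S. (2025). Robust causal
inference for point exposures with missing confounders. \emph{Canadian Journal
of Statistics} 53.

Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for
semiparametric models: some questions and an answer''. \emph{Statistica Sinica}
11, 920--936.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression
coefficients when some regressors are not always observed. \emph{Journal of the
American Statistical Association} 89, 846--866.

Shpitser, I. (2023). The Lauritzen--Chen likelihood for graphical models.
\emph{Proceedings of AISTATS}, PMLR 206. arXiv:2207.13794.

Shu, H. and Tan, Z. (2018). Improved estimation of average treatment effects on
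the treated: local efficiency, double robustness, and beyond. arXiv:1808.01408.

van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for
Censored Longitudinal Data and Causality}. Springer.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

Williamson, E. J., Forbes, A. and Wolfe, R. (2012). Doubly robust estimators of
causal exposure effects with missing data in the outcome, exposure or a
confounder. \emph{Statistics in Medicine} 31, 4382--4400.

\endgroup

\newpage
\begin{center}\LARGE\textit{Supplementary Materials}\end{center}

\section*{Derivation of the Bias Formula}

Write $Z-A\Psi=(R/\pi^*-1)(D-\bar D)+(D-A\Psi)$. Conditioning the first summand
on $(L,O)$ and then on $O$ gives the first term of \eqref{bias}. Since
$E[A\Psi]=E[Ab]$ and $E[A\mid W]=\rho\,E[1-A\mid W]$,
\[
E[D-A\Psi]=E[(1-A)\rho^*(b-b^*)]-E[A(b-b^*)]
=E[(1-A)(\rho^*-\rho)(b-b^*)],
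\]
which is the second term. \qed

\section*{Proof of Result 1}

(a) Definitions \eqref{defL} and \eqref{defY} say that
\begin{equation}\label{two}
\frac{\chi\,j}{j(l_0)}=\frac{f(l\mid a)}{f(l_0\mid a)},\qquad
w\,r=f(y\mid l,a)\,\frac{f(y_0\mid l_0,a)}{f(y_0\mid l,a)}.
\end{equation}
Integrating over $y$ shows that the last fraction is $N$, so
$wr/N=f(y\mid l,a)$. By Bayes' rule, the integrand of $K$ is
\[
w\,r\,\frac{f(y_0\mid l,a)\,f(l\mid a)}{f(y_0\mid l_0,a)\,f(l_0\mid a)}
=\frac{f(l,y\mid a)}{f(l_0\mid a)} .
\]
Hence $K=1/f(l_0\mid a)$, and the first equation of \eqref{two} becomes
$\chi j/\{j(l_0)K\}=f(l\mid a)$. The right side of \eqref{main} is therefore
$f(y\mid l,a)f(l\mid a)$, as required.

\medskip\noindent
(b) Integrating the first equation of \eqref{two} gives $M=j(l_0)K$. So the
components of $f$ are admissible, and by (a) they determine $f$. Conversely,
given an admissible quadruple, define the densities
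\[
f(l\mid a)=\frac{\chi\,j}{M},\qquad f(y\mid l,a)=\frac{w\,r}{N}.
\]
At $a=a_0$ we have $\chi=M=1$, so the first equals $j$. At $l=l_0$ we have
$w=N=1$, so the second equals $r$. Also $f(l_0\mid a)$ and $f(y_0\mid l,a)$ are
positive, so both odds ratios are defined. The factors $j$ and $M$ cancel from
the cross ratio in $(a,l)$, leaving $\chi$. The factors $r$ and $N$ cancel from
the cross ratio in $(l,y)$, leaving $w$. The product of the two densities thus
has the prescribed components. \qed

\section*{Proof of Double Robustness in Results 2 and 3}

We first check that, at the limit $\Xi^*$, one of the pairs $(\pi^*,p^*)$ and
$(m^*,t^*)$ is correct. In Result~\ref{r3} this is the hypothesis, and in
Result~\ref{r2}(i) it follows from \eqref{ps}. In Result~\ref{r2}(ii) the true
$f$ lies in the working family. The expected log likelihood is
\[
E[\log f^*(Y\mid A,C)]+E[\pi\log t^*(L\mid O)],
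\]
and by Jensen's inequality it is maximal only when both densities are correct.
Hence $f^*=f$.

The remark after Result~\ref{r2} follows in the same way. When $\pi^*=\pi$, the
weighted log likelihood of $A$ has mean $E[\log f(A\mid W;\kappa,\beta')]$. If
the true $p$ lies in the family, only that $p$ maximizes it.

By \eqref{bias}, $E[Z(\Xi^*)-A\Psi]=0$ in every case. Let
$G=\partial E[Z(\Xi)]/\partial\Xi$ at $\Xi^*$. Under Assumption~\ref{reg}, the
mean value theorem and the law of large numbers give
$\Pn Z(\hat\Xi)=\Pn Z(\Xi^*)+\{G+o_p(1)\}(\hat\Xi-\Xi^*)$. Therefore
\[
\hat\Psi-\Psi=\frac{\Pn\{Z(\Xi^*)-A\Psi+GU\}}{\pr(A=1)}+o_p(n^{-1/2}),
\]
and the central limit theorem gives consistency and asymptotic normality.

If both pairs are correct, \eqref{bias} remains zero when $\xi_1$ alone or
$\xi_2$ alone is varied. Then $G=0$, and $\hat\Psi$ has influence function
$\iota_{Miss}$. \qed

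\section*{Proof of Efficiency in Results 2 and 3}

A gradient of $\Psi$ is a mean zero function whose inner product with the score
of a path is the derivative of $\Psi$ along that path. The efficiency bound of
a model is the second moment of the projection of a gradient onto the closed
linear span of the model's scores (van der Vaart, 1998, Section 25.3). We show
that $\iota_{Miss}$ is a gradient and lies in this span. Adding scores from the
two members of a union is a familiar device; see Robins and Rotnitzky (2001).

Let $P_s$ be a path through the true law $P_0$, with score $S$. Apply
\eqref{bias} under $P_s$, using the functions of $P_0$ as working functions,
and call its right side $B_s$. This gives
\[
\pr_s(A=1)\,(\Psi_s-\Psi)=\pr(A=1)\,E_s[\iota_{Miss}]-B_s .
\]
As usual, we consider paths smooth enough that the product term $B_s$ is $o(s)$
and $E_s[\iota_{Miss}]=sE[\iota_{Miss}S]+o(s)$. Along these, $\Psi_s$ has
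derivative $E[\iota_{Miss}S]$, so $\iota_{Miss}$ is a gradient.

We need only the following explicit paths. For bounded $g(L,O)$, multiply the
density of $(L,O)$ by $(1+sg)/(1+sE[g])$ and keep $\pi$ fixed. The observed
data density is then multiplied by $1+sS_g/(1+sE[g])$, where
\[
S_g=Rg+(1-R)E[g\mid O]-E[g].
\]
So the score is $S_g$, and $E_s[\iota_{Miss}]$ has the required expansion.
Moreover
\[
\frac{\rho_s}{\rho}=\frac{1+sE[g\mid A=1,W]}{1+sE[g\mid A=0,W]},\qquad
b_s-b=\frac{sE[(Y-b)g\mid A=0,W]}{1+sE[g\mid A=0,W]}.
\]
Since $\pi$ is fixed and $E[(1-A)\rho|Y-b|]<\infty$, it follows that
$B_s=O(s^2)$.

The map $g\mapsto S_g$ is a centered conditional expectation, so it is linear
and continuous on $L^2$. It sends the square integrable function
\[
E[\iota_{Full}\mid O]+\frac{\iota_{Full}-E[\iota_{Full}\mid O]}{\pi}
\]
to $\iota_{Miss}$. Bounded functions are dense in $L^2$, so $\iota_{Miss}$ is a
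limit of scores $S_g$. The nonparametric bound is therefore
$E[\iota_{Miss}^2]$.

Finally, let $P_0\in\mathcal M_1\cap\mathcal M_2$. Split a bounded $g$ as
$g_1+g_2$, where
\[
g_2(A,C)=\int g(l_0,y,A,C)\,r(y\mid A,C)\,d\mu(y)=E[g\mid L=l_0,A,C].
\]
The path for $g_1$ leaves $\pi$ and $h$ unchanged, because
$E[g_1\mid L=l_0,A,C]=0$, so it lies in $\mathcal M_1$. The path for $g_2$
leaves $f(l,y\mid a,c)$ unchanged, so it lies in $\mathcal M_2$. Hence every
$S_g=S_{g_1}+S_{g_2}$ belongs to the span of the scores of
$\mathcal M_1\cup\mathcal M_2$, and $\iota_{Miss}$ belongs to its closure. The
bound for the union is also $E[\iota_{Miss}^2]$. \qed

\end{document}
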